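# ADAPTIVE MINIMAX INFERENCE FOR ERGODIC McKEAN–VLASOV STOCHASTIC DIFFERENTIAL EQUATIONS WITH INTERACTIONS OF UNBOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** One stationary path of a scalar McKean–Vlasov equation without potential term is observed on $[0,T]$. When the interaction is an odd polynomial of known degree with nonnegative coefficients, Genon-Catalot and Larédo obtained explicit $\sqrt T$-asymptotically Gaussian estimators. We allow the degree to be unknown, and even infinite, and study a single explicit estimator. At every polynomial interaction, it finds the degree and is asymptotically Gaussian, with a strictly smaller covariance than theirs. Over classes of entire interactions of order $\rho<1$, it attains the minimax rate $T^{-(1-\rho)/2+o(1)}$. We determine the next two terms in the logarithm of this rate; the last one involves the smallest complex zero of the Laplace transform of the invariant law. At order one there is a critical type. Below it, the same estimator attains the minimax rate, which is subpolynomial. Above it, and for every order $\rho>1$, the interaction is not identifiable.

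**Keywords and phrases:** McKean–Vlasov equation, Continuous observations, Degree selection, Adaptive estimation, Minimax rate, Identifiability, Entire functions.

**AMS Classification.** 62M05, 62G20, 62C20, 60J60.

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Inference with unknown degree. 4. The identifiability threshold. 5. Concluding remarks. 6. Proofs. 7. Appendix. References.

## 1. INTRODUCTION

A McKean–Vlasov stochastic differential equation describes one individual in a large population with pairwise interactions. For convex interaction potentials, its long time behaviour is well understood (see *e.g.* Benachour *et al.* (1998), Malrieu (2003), Cattiaux *et al.* (2008)). One can therefore hope to learn the interaction from a single long trajectory. We consider the model

$$dX_t=-\Phi\star\mathcal L(X_t)(X_t)\,dt+\sigma\,dW_t,\qquad \Phi(x)=\sum_{n\text{ odd}}f_nx^n,\quad f_1>0,\quad f_n\ge0,\tag{1}$$

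where $(W_t)$ is a Brownian motion, $\sigma>0$, and $\mathcal L(X_t)$ is the law of $X_t$.

Genon-Catalot and Larédo (2024a) studied (1) in stationary regime, for a polynomial $\Phi$ of known degree. They estimate the moments of the invariant law on one half of the path and the drift on the other half. Their main theorem gives asymptotic normality with rate $\sqrt T$, and their concluding remarks leave the case of an unknown degree open. Other finite-dimensional models are treated in Genon-Catalot and Larédo (2024b) and Pavliotis and Zanoni (2024, 2025a).

Several papers go beyond finite dimension. Comte *et al.* (2025) develop a nonparametric moment method based on several paths. Belomestny *et al.* (2023) observe many particles at one large time. They obtain logarithmic rates when the interaction is a polynomial of known degree plus a bounded perturbation. Amorino *et al.* (2025) obtain polynomial rates for rapidly decaying interactions, and stress the role of the zeros of the Fourier transform of the invariant law. The classes in these last two papers do not contain polynomials of unbounded degree.

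The method closest to ours is that of Pavliotis and Zanoni (2025b). They expand the interaction on orthogonal polynomials computed from the empirical moments of one path, and we use the same basis. The constants in their bounds for this basis depend on the degree in an unspecified way. To our knowledge, no minimax rate is available for (1) without a bound on the degree.

We construct an estimator that uses no knowledge of the degree, the size of the coefficients, the mean or $\sigma$. At each polynomial it improves on the main theorem of Genon-Catalot and Larédo (2024a) (Theorem 1). We then consider all interactions such that $f_1\ge\lambda$ and $f_n\le L\tau^{n-1}(n!)^{-1/\rho}$. Our main result (Theorem 2) is that the estimator is minimax for all $\rho<1$ simultaneously, in the sense that both its maximal risk and the minimax risk satisfy

$$\log(\text{risk})=-\frac{1-\rho}2\log T-\frac{\log T}{2\log\log T}\Big[(1-\rho)\log\frac{\rho\log\log T}{2^\rho}+\rho\log\frac{\omega_*}{\tau}+o(1)\Big].\tag{2}$$

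Here $\omega_*$ is the smallest modulus, over the class, of a zero of the Laplace transform of the invariant law. Formula (2) remains valid for $\rho=1$ when $\tau$ is below a critical value. Above this value, and for $\rho>1$, no uniformly consistent estimator exists, even among polynomial interactions (Theorem 3).

Some ingredients are borrowed. The inversion of a convolution on entire functions of small exponential type belongs to the theory of Appell expansions (Boas and Buck (1958)). Batenkov *et al.* (2019) use least squares polynomials of slowly growing degree to extrapolate entire functions from deterministically perturbed data. In our problem the design and the convolution kernel are both unknown, and both depend nonlinearly on $\Phi$.

Section 2 constructs the stationary regime and shows that it depends stably on $\Phi$. Section 3 presents the estimator and its rates. Section 4 deals with identifiability and gives examples, and Section 5 lists what remains open. All proofs are in Section 6. The classical results they use are stated in the Appendix.

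## 2. PROBABILITY PRELIMINARIES

### 2.1. Assumptions

Fix $0<\lambda<L$. For $\rho,\tau>0$ and $n\ge0$, set $A_n=L\tau^{n-1}(n!)^{1-1/\rho}$, and define

$$\mathcal F(\rho,\tau)=\big\{\Phi\text{ odd and entire}:\ \Phi'(0)\ge\lambda,\ \ 0\le\Phi^{(n)}(0)\le A_n\text{ for all odd }n\big\}.$$

This class is convex, compact for coefficientwise convergence, and stable under truncation of the Taylor series. For $\rho\le1$, it is contained in $\mathcal F(1,\tau)$ and $A_{n+i}\le\tau^iA_n$. We assume:

- **[H1]** $\Phi\in\mathcal F(1,\tau)$ for some $\lambda,L,\tau$.

These constants are unknown to the statistician. Every polynomial of the form (1) satisfies [H1].

For a probability $\mu$, we write $M_\mu(z)=\int e^{-zy}\mu(dy)$, $z\in\mathbb C$, and we denote by $\|\cdot\|_\mu$ the norm of $\mathbb L^2(\mu)$.

### 2.2. Stationary distributions

Under [H1], $\Phi$ may grow exponentially. The usual existence results assume polynomial growth, so we prove what we need.

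**Proposition 1.** *Let $\Phi\in\mathcal F(\rho,\tau)$ with $\rho\le1$.*

*(i) There is a unique even probability density $u=u_\Phi$ with all exponential moments such that*

$$u\propto e^{-U},\qquad U(x)=\frac2{\sigma^2}\int_0^xg(y)\,dy,\qquad g=\Phi\star u.\tag{3}$$

*The function $g$ is odd and entire. With $B=\exp(\sigma^2\tau^2/(4\lambda))$,*

$$\Phi^{(n)}(0)\le g^{(n)}(0),\qquad |g^{(n)}(x)|\le BA_ne^{\tau|x|},\qquad n\ge0,\ x\in\mathbb R.\tag{4}$$

*(ii) The map $(\Phi,z)\mapsto M_{u_\Phi}(z)$ is continuous on $\mathcal F(1,\tau)\times\mathbb C$.*

*(iii) The number $\omega(\Phi)=\inf\{|z|:M_{u_\Phi}(z)=0\}$ is at least $2\sqrt{\lambda\log2}/\sigma$. It is finite if $\Phi$ is not linear.*

Our second assumption specifies the observed process.

- **[H2]** For some unknown $m\in\mathbb R$, $dX_t=-g(X_t-m)\,dt+\sigma\,dW_t$, and $X_0\sim u(\cdot-m)$ is independent of $W$.

Since $g'\ge\lambda$, this diffusion does not explode and is stationary with marginal density $u(\cdot-m)$. Hence it solves (1). For polynomial $\Phi$, it is the process studied by Genon-Catalot and Larédo (2024a). We write $\mathbb E_{\Phi,m}$ for expectations, and $\mathbb P^T_\Phi$ for the law of $(X_t,t\le T)$ when $m=0$.

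Changing $\Phi$ also changes $u$. The next result shows that this feedback costs only a constant factor in the Kullback–Leibler divergence.

**Proposition 2.** *There is a constant $C=C(\lambda,L,\tau,\sigma)$ such that, for $\Phi_0,\Phi_1\in\mathcal F(1,\tau)$ and $u_0=u_{\Phi_0}$,*

$$\mathrm{KL}(\mathbb P^T_{\Phi_0}\,|\,\mathbb P^T_{\Phi_1})\le C(1+T)\,\|(\Phi_1-\Phi_0)\star u_0\|_{u_0}^2 .$$

## 3. INFERENCE WITH UNKNOWN DEGREE

### 3.1. An explicit estimator

Let $\widehat\mu=T^{-1}\int_0^T\delta_{X_t}dt$ be the occupation measure, and $\|\cdot\|_T=\|\cdot\|_{\widehat\mu}$. Almost surely, the support of $\widehat\mu$ is a nondegenerate interval. Let $\pi_0,\pi_1,\dots$ be its monic orthogonal polynomials, and set

$$\widehat\theta_j=-\frac1{T\|\pi_j\|_T^2}\int_0^T\pi_j(X_t)\,dX_t .$$

Stochastic integrals of polynomials with random coefficients are always defined by linearity from those of the monomials. With $N=\lceil\log T\rceil$ and $\varepsilon_T=(\log T)^2/\sqrt T$, define

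$$\widehat n=\max\{0\le j\le N:\ |\widehat\theta_j|\,\|\pi_j\|_T>\varepsilon_T\},\qquad \widehat g=\sum_{j=0}^{\widehat n}\widehat\theta_j\pi_j .\tag{5}$$

If the set is empty, we put $\widehat n=-1$ and $\widehat g=0$. Finally, let $\widehat P$ be the unique polynomial such that

$$\widehat P\star\widehat\mu=\widehat g,\qquad\text{and set}\qquad \widehat\Phi_T(x)=\tfrac12\big(\widehat P(x)-\widehat P(-x)\big)=\sum_{n\text{ odd}}\widehat f_nx^n .\tag{6}$$

The equation for $\widehat P$ is a triangular linear system with unit diagonal. Translating the path changes neither $\widehat n$ nor $\widehat\Phi_T$, so their law does not depend on $m$.

### 3.2. Polynomial interactions

Suppose that $\Phi$ has degree $d=2k-1$. Set

$$\mathbf f=(f_1,f_3,\dots,f_d)',\qquad z(x)=(x,x^3,\dots,x^d)',\qquad \gamma_{i}=\int y^{i}u(y)\,dy,\qquad \Psi=\int zz'u .$$

For $v\in\mathbb R^k$, let $\Gamma(v)$ be the upper triangular matrix with entries $\binom{2j+1}{2(j-i)}v_{j-i}$, $0\le i\le j\le k-1$. Write $\Gamma=\Gamma(\gamma_0,\gamma_2,\dots,\gamma_{2k-2})$, and define

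$$\chi_l(x)=\frac2{\sigma^2u(x)}\int_x^\infty(y^{2l}-\gamma_{2l})u(y)\,dy,\qquad \alpha=\Gamma^{-1}\Psi^{-1}z,\qquad\beta=\Gamma^{-1}\Gamma(\chi_0,\dots,\chi_{k-1})\,\mathbf f .$$

The estimator of Genon-Catalot and Larédo (2024a) requires $d$. Applied to a path of total length $T$ and normalized by $\sqrt T$, it has asymptotic covariance $\sigma^2\Sigma_{\rm GL}$, where $\Sigma_{\rm GL}=2\int(\alpha\alpha'+\beta\beta')u$.

**Theorem 1.** *Assume [H1]–[H2] and that $\Phi$ is a polynomial of degree $d$. Then $\mathbb P(\widehat n\neq d)\le T^{-1+o(1)}$, and $\widehat{\mathbf f}_T=(\widehat f_1,\widehat f_3,\dots,\widehat f_d)'$ satisfies*

$$\sqrt T(\widehat{\mathbf f}_T-\mathbf f)\to_{\mathcal L}\mathcal N_k(0,\sigma^2\Sigma),\qquad\Sigma=\int(\alpha+\beta)(\alpha+\beta)'u .$$

*The matrix $\Sigma_{\rm GL}-\Sigma$ is positive definite.*

### 3.3. Minimax rates

Theorem 1 is a pointwise statement. For uniform results, fix $R\ge1$ and consider two risks over a class $\mathcal F$:

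$$\overline{\mathcal R}_T(\mathcal F)=\sup_{\Phi\in\mathcal F,\ m\in\mathbb R}\mathbb E_{\Phi,m}\Big[1\wedge\sum_n|\widehat f_n-f_n|R^n\Big],$$

$$\underline{\mathcal R}_T(\mathcal F)=\inf_{\widetilde f}\ \sup_{\Phi\in\mathcal F,\ \Phi\text{ polynomial}}\mathbb E_{\Phi,0}\big[1\wedge|\widetilde f-f_1|\big].$$

The first is the maximal risk of the estimator (6). Its loss controls every coefficient and the uniform error on $[-R,R]$. The second is the minimax risk in an easier problem: only $f_1$ is estimated, $\Phi$ is a polynomial, and $\mathcal F,m,\sigma$ are known. Clearly $\underline{\mathcal R}_T\le\overline{\mathcal R}_T$.

No decay of the coefficients, however fast, can replace a bound on the degree.

**Proposition 3.** *Let $(\bar A_n)$ be any positive sequence with $\bar A_1>\lambda$, and define $\mathcal F$ as in Section 2.1 with $\bar A_n$ in place of $A_n$. Then $\sqrt T\,\underline{\mathcal R}_T(\mathcal F)\to\infty$.*

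We now state the main result. Set

$$\ell=\log\log T,\qquad K=\frac{\log T}{2\ell},\qquad\omega_*=\omega_*(\rho,\tau)=\inf_{\Phi\in\mathcal F(\rho,\tau)}\omega(\Phi)\in(0,\infty),$$

$$\psi_T=T^{-(1-\rho)/2}\Big[\Big(\frac\tau{\omega_*}\Big)^{\rho}\Big(\frac{2^\rho}{\rho\,\ell}\Big)^{1-\rho}\Big]^{K}.$$

**Theorem 2.** *Assume [H2]. Let $0<\rho<1$ and $\tau>0$, or let $\rho=1$ and $\tau\le\omega_*(1,\tau)$. As $T\to\infty$,*

$$\overline{\mathcal R}_T(\mathcal F(\rho,\tau))=\psi_T\,e^{o(K)}\qquad\text{and}\qquad\underline{\mathcal R}_T(\mathcal F(\rho,\tau))=\psi_T\,e^{o(K)} .$$

This is formula (2). Heuristically, for the most confining members of the class, the path stays essentially in $[-a_T,a_T]$, where

$$a_T=(\rho\ell)^{1/\rho}/\tau .$$

The coefficient of degree $n$ of the drift is then measured with error $T^{-1/2}(2/a_T)^n$, while its size is at most of order $\tau^n(n!)^{-1/\rho}$. The two are equal near $n=\rho K$. Deconvolution transmits this error to $f_1$, multiplied by $n!\,\omega_*^{-n}$.

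## 4. THE IDENTIFIABILITY THRESHOLD

### 4.1. The critical type

The classes $\mathcal F(1,\tau)$ increase with $\tau$, so $\omega_*(1,\tau)$ is nonincreasing. Define

$$\tau_c=\sup\{\tau>0:\ \omega_*(1,\tau)>\tau\}.$$

By Proposition 1, $2\sqrt{\lambda\log2}/\sigma\le\tau_c<\infty$. By monotonicity, $\omega_*(1,\tau)>\tau$ for $\tau<\tau_c$, and $\omega_*(1,\tau)<\tau$ for $\tau>\tau_c$. In the first case, Theorem 2 gives uniform consistency at the minimax rate $(\tau/\omega_*)^{K(1+o(1))}$. The range of that theorem cannot be enlarged, except possibly at $\tau_c$.

**Theorem 3.** *Let $\rho=1$ and $\tau>\tau_c$, or let $\rho>1$ and $\tau>0$. Then $\mathcal F(\rho,\tau)$ contains two functions satisfying [H1] which have different coefficients $f_1$ and define the same stationary process. Moreover, $\inf_{T\ge1}\underline{\mathcal R}_T(\mathcal F(\rho,\tau))>0$.*

### 4.2. Examples

• **Example 1: bounded coefficients.** Consider all polynomials with $f_1\ge\lambda$ and $0\le f_n\le L$. They include the polynomials of $\mathcal F(2,1)$. Each of them is estimated at rate $\sqrt T$ by Theorem 1. By Theorem 3, no estimator of $f_1$ is uniformly consistent over this set.

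• **Example 2: order one half.** If $f_n\le L\tau^{n-1}/(n!)^2$, the minimax rate is $T^{-1/4}\big(2\sqrt2\,\tau/(\omega_*\ell)\big)^{K/2}e^{o(K)}$.

• **Example 3: an explicit nonidentifiable family.** Let $u\propto e^{-c\cosh x}$. Then $M_u(z)=\mathsf K_z(c)/\mathsf K_0(c)$, where $\mathsf K_z$ is the modified Bessel function of the second kind. There are values $c>0$ such that $\mathsf K_{\mathrm i}(c)=0$, where $\mathrm i^2=-1$ (Olver *et al.* (2010), §10.45). For such a value, $\sin\star\,u=0$ and $\sinh\star\,u=M_u(1)\sinh$. Hence the interactions

$$\Phi_t(x)=\frac{\sigma^2c}{2M_u(1)}\,(\sinh x+t\sin x),\qquad|t|<1,$$

all satisfy [H1], and all solve (3) with this density $u$ and the same drift.

## 5. CONCLUDING REMARKS

In model (1), ignoring the degree does not affect the rate at a fixed polynomial. The uniform rate is governed by the order of growth $\rho$. Its exponent decreases linearly from $1/2$ to $0$ as $\rho$ goes from $0$ to $1$, and identifiability is then lost at a finite exponential type. One explicit estimator attains all these rates.

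Several points remain open. Theorem 2 determines the risk up to a factor $e^{o(K)}$, not up to a constant, and it does not decide whether uniform consistency holds at $\tau=\tau_c$. We do not claim that the covariance in Theorem 1 is efficient. The threshold $\varepsilon_T$ was chosen to avoid any dependence on $\sigma$ and would need calibration in practice. Discrete observations and nonstationary initial laws are not treated.

## 6. PROOFS

By translation invariance, we take $m=0$. Constants $c,C>0$ may change from line to line and never depend on $T$. We write $D=d/dx$ and $\mathcal A=\frac{\sigma^2}2D^2-gD$. The labels (A1)–(A5) refer to the Appendix.

**Proof of Propositions 1 and 2.**

*Existence.* Let $\mathcal G$ be the set of odd entire functions $g$ with $g'(0)\ge\lambda$ and $0\le g^{(n)}(0)\le BL\tau^{n-1}$. It is convex and compact for coefficientwise convergence. On $\mathcal G$, this convergence coincides with locally uniform convergence.

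For $g\in\mathcal G$, let $u[g]\propto e^{-U}$ with $U$ as in (3). Uniformly on $\mathcal G$,

$$c\,e^{-U(x)}\le u[g](x)\le Ce^{-U(x)}\le Ce^{-\lambda x^2/\sigma^2}.\tag{7}$$

The ratio of $u[g]$ to the $\mathcal N(0,\sigma^2/(2\lambda))$ density is nonincreasing in $|x|$. Therefore

$$M_{u[g]}(t)=\int\cosh(ty)\,u[g](y)\,dy\le e^{\sigma^2t^2/(4\lambda)},\qquad t\in\mathbb R.\tag{8}$$

Let $u$ be any even density with all exponential moments, and write $M_u(z)=\sum_iM_iz^i$. Then $M_0=1$, $M_i\ge0$, and $M_i=0$ for odd $i$. By Taylor's formula,

$$(\Phi\star u)^{(n)}(0)=\sum_iM_i\,\Phi^{(n+i)}(0)\ \in\ \big[\Phi^{(n)}(0),\ M_u(\tau)A_n\big].\tag{9}$$

By (8) and (9), the map $g\mapsto\Phi\star u[g]$ sends $\mathcal G$ into itself. By (7) and dominated convergence, it is jointly continuous in $(\Phi,g)$. The Schauder–Tychonoff theorem gives a fixed point, that is, a solution of (3).

For any solution of (3), formula (9) gives $g(x)\ge\lambda x$ on $\mathbb R^+$. Hence (8) holds, and $g\in\mathcal G$. The bounds (4) follow from (8), (9) and $A_{n+i}\le\tau^iA_n$.

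*Stability and uniqueness.* We use synchronous coupling and symmetrization, as in Malrieu (2003). For $i=0,1$, let $(u_i,g_i)$ solve (3) for $\Phi_i$. Put $h=\Phi_1-\Phi_0$ and $\delta=\|h\star u_0\|_{u_0}$.

Let $Y^0,Y^1$ be stationary diffusions with drifts $-g_0,-g_1$, driven by the same Brownian motion. Set $E_t=Y_t^1-Y^0_t$ and $e(t)=\mathbb EE_t^2$. Bars denote an independent copy of the pair. Since $\Phi_1$ is odd, $\Phi_1'\ge\lambda$ and $\mathbb EE_t=0$,

$$\mathbb E\,E_t\big[\Phi_1\star u_1(Y^1_t)-\Phi_1\star u_0(Y^0_t)\big]=\tfrac12\,\mathbb E\,(E_t-\bar E_t)\big[\Phi_1(Y_t^1-\bar Y^1_t)-\Phi_1(Y^0_t-\bar Y^0_t)\big]\ge\lambda e(t).$$

Thus $e'\le-2\lambda e+2\delta\sqrt e\le-\lambda e+\delta^2/\lambda$, and $\limsup_{t\to\infty}e(t)\le\delta^2/\lambda^2$.

As $\Phi_1'(x)\le Le^{\tau|x|}$, the Cauchy–Schwarz inequality and (7) give, for every $t$,

$$|\Phi_1\star(u_1-u_0)(x)|\le\mathbb E|\Phi_1(x-Y^1_t)-\Phi_1(x-Y_t^0)|\le Ce^{\tau|x|}\sqrt{e(t)} .$$

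Now $g_1-g_0=h\star u_0+\Phi_1\star(u_1-u_0)$. Letting $t\to\infty$, we get $\|g_1-g_0\|_{u_0}\le C\delta$. For $h=0$, this proves uniqueness. In general, it gives Proposition 2 by (A2).

*Continuity.* The fixed point is unique, lies in the compact set $\mathcal G$, and solves an equation that is jointly continuous in $(\Phi,g)$. It therefore depends continuously on $\Phi$. Together with (7), this proves (ii).

*Zeros.* By (8), $|M_u(z)-1|\le M_u(|z|)-1<1$ for $|z|<2\sqrt{\lambda\log2}/\sigma$. If $\Phi$ is not linear, (4) gives $U(x)\ge cx^4$ for large $|x|$, so $M_u$ is entire of order at most $4/3$. If it had no zero, Hadamard's factorization theorem would give $M_u(z)=e^{c_1z}$. This is impossible, because $M_u$ is even and nonconstant. □

The upper bounds use the following norms. For $r>0$, an entire function $h$ and a power series $\Theta(z)=\sum_i\Theta_iz^i$, set

$$|h|_r=\sum_{j\ge0}|h^{(j)}(0)|\,r^{-j},\qquad[\Theta]_r=\sum_{i\ge0}|\Theta_i|\,r^i .$$

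The norm $[\cdot]_r$ is submultiplicative, and $|D^ih|_r\le r^i|h|_r$. Hence, if $|h|_r<\infty$ and $\mu$ has all exponential moments,

$$|\Theta(D)h|_r\le[\Theta]_r|h|_r,\qquad h\star\mu=M_\mu(D)h,\qquad\sum_j\frac{|h^{(j)}(0)|}{j!}R^j\le e^{rR}|h|_r .\tag{10}$$

The next lemma is deterministic. It loses no factor of the form $C^j$, which is what yields the exact constants in (2).

**Lemma 1.** *Let $\mu$ be a probability whose support is a nondegenerate interval contained in $[-b,b]$, and let $\pi_j$ be its monic orthogonal polynomials. Let $g$ be entire and real on $\mathbb R$, and set $\theta_j=\int g\pi_j\,d\mu/\|\pi_j\|_\mu^2$. Then:*

*(i) $|\pi_j|_r\le j!\,r^{-j}e^{rb}$.*

*(ii) For $j\le n$, $\ j!\,r^{-j}/\|\pi_j\|_\mu\le e^{rb}\,n!\,r^{-n}/\|\pi_n\|_\mu$.*

*(iii) $j!\,|\theta_j|\le\max_{[-b,b]}|g^{(j)}|$.*

*(iv) If $\sum_j|\theta_j|\,|\pi_j|_r<\infty$, then $g=\sum_j\theta_j\pi_j$ for the norm $|\cdot|_r$.*

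*Proof.* The zeros of $\pi_j$ lie in $[-b,b]$. Hence $|\pi_j^{(i)}(0)|\le j!\,b^{j-i}/(j-i)!$, which gives (i).

Since $\pi_n$ has minimal norm among monic polynomials of degree $n$, we have $\|\pi_n\|_\mu\le\|x^{n-j}\pi_j\|_\mu\le b^{n-j}\|\pi_j\|_\mu$. Together with $j!\le n!/(n-j)!$, this gives (ii).

The function $g-\sum_{i\le j}\theta_i\pi_i$ is orthogonal to all polynomials of degree at most $j$. It therefore has at least $j+1$ zeros in $[-b,b]$. Otherwise, multiplying it by the monic polynomial whose roots are its sign changes would give a nonzero integral. By Rolle's theorem, $g^{(j)}-j!\,\theta_j$ vanishes somewhere in $[-b,b]$. This is (iii).

In (iv), the series converges locally uniformly to an entire function. As polynomials are dense in $\mathbb L^2(\mu)$, this function equals $g$ on the support of $\mu$, hence everywhere. □

From now on, $\theta_j$ refers to $\mu=\widehat\mu$ and $g=\Phi\star u$. By [H2],

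$$\widehat\theta_j=\theta_j-\frac{Z_j}{\|\pi_j\|_T},\qquad Z_j=\frac{\sigma}{T\|\pi_j\|_T}\int_0^T\pi_j(X_t)\,dW_t .\tag{11}$$

**Lemma 2.** *Let $\rho\le1$, $0<\eta<1$, $a=(1-\eta)a_T$ and $b=2\sigma\sqrt{(\log T)/\lambda}$. There are deterministic numbers $\kappa_T=e^{o(K)}$ such that, uniformly over $\mathcal F(\rho,\tau)$, the following hold with probability at least $1-T^{-1+o(1)}$:*

$$\sup_{t\le T}|X_t|\le b,\qquad\|\pi_j\|_T\ge\kappa_T(a/2)^j\ \ (j\le N),\qquad\max_{j\le N}|Z_j|\le\varepsilon_T/2 .$$

*Proof. First bound.* Let $\Lambda(x)=e^{\lambda x^2/(2\sigma^2)}$. Since $xg(x)\ge\lambda x^2$,

$$\mathcal A\Lambda\le\frac\lambda{2\sigma^2}(\sigma^2-\lambda x^2)\Lambda\le C .$$

Also $\mathbb E\Lambda(X_0)\le C$ by (7), and $\Lambda(b)=T^2$. Itô's formula, stopped when $|X|$ first reaches $[b,\infty)$, gives $\mathbb P(\sup_{t\le T}|X_t|\ge b)\le C(1+T)/T^2$.

*Second bound.* By (4), and because $1/\rho\ge1$,

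$$g(a)\le C\sum_n\Big(\frac{(\tau a)^{\rho n}}{n!}\Big)^{1/\rho}\le Ce^{(\tau a)^\rho/\rho}=C(\log T)^{(1-\eta)^\rho}.$$

Thus $U(a)=o(K)$. By (7), $u\ge e^{-o(K)}$ on $[-a,a]$, uniformly over the class.

Split $[-a,a]$ into $8N^2$ cells $I$ of length $a/(4N^2)$. Each has mass $u(I)\ge e^{-o(K)}$. By (A1) and Chebyshev's inequality, $\mathbb P(\widehat\mu(I)<u(I)/2)\le8/(\lambda Tu(I))$. So, outside an event of probability $T^{-1+o(1)}$, every cell satisfies $\widehat\mu(I)\ge u(I)/2$.

Let $p$ be a polynomial of degree at most $N$. By (A3), $|p|\ge\frac12\max_{[-a,a]}|p|$ on a subinterval of $[-a,a]$ of length $a/(2N^2)$. This subinterval contains a cell. Therefore, for some deterministic $\kappa_T=e^{o(K)}$,

$$\|p\|_T\ge\kappa_T\max_{[-a,a]}|p|\qquad\text{whenever }\deg p\le N.\tag{12}$$

The second bound follows from (12) and (A3).

*Third bound.* Let $\mathsf T_j$ be the Chebyshev polynomials, and set

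$$\zeta(x)=(\mathsf T_j(x/a))_{0\le j\le N},\qquad Y=\int_0^T\zeta(X_t)\,dW_t,\qquad V=\int_0^T\zeta(X_t)\zeta(X_t)'\,dt .$$

Since the $\pi_j/\|\pi_j\|_T$ are orthonormal, $\sum_{j\le N}Z_j^2=\sigma^2Y'V^{-1}Y/T$.

Work on the event where the first bound and (12) hold. By orthogonality of the $\mathsf T_j$ under the arcsine law, $\max_{[-a,a]}|v'\zeta|^2\ge|v|^2/2$. So (12) gives $V\ge\frac12T\kappa_T^2\,\mathrm{Id}\ge\mathrm{Id}$ for large $T$, and then $V^{-1}\le2(\mathrm{Id}+V)^{-1}$.

Moreover, $|\mathsf T_j(X_t/a)|\le(2b)^N$ for large $T$. By Hadamard's determinant inequality,

$$\log\det(\mathrm{Id}+V)\le(N+1)\log\big(1+T(2b)^{2N}\big)\le C\ell(\log T)^2 .$$

By (A4), outside a further event of probability $1/T$, we obtain $\sum_{j\le N}Z_j^2\le C\ell(\log T)^2/T\le\varepsilon_T^2/4$ for large $T$. □

**Proof of Theorem 1.** Here $g$ is a polynomial of degree $d$ with leading coefficient $f_d>0$. Hence $\theta_d=f_d$, and $\theta_j=0$ for $j>d$. On the event of Lemma 2, formula (11) gives $|\widehat\theta_j|\,\|\pi_j\|_T\le\varepsilon_T/2$ for $d<j\le N$. It also gives, for large $T$,

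$$|\widehat\theta_d|\,\|\pi_d\|_T\ge f_d\,\kappa_T(a/2)^d-\varepsilon_T/2>\varepsilon_T .$$

Thus $\widehat n=d$ on this event.

When $\widehat n=d$, the coefficient vector of $\widehat g-g$ in the monomial basis is

$$-\sigma\,\widehat G^{-1}\,\frac1T\int_0^T(1,X_t,\dots,X_t^d)'\,dW_t,\qquad \widehat G=(\widehat\gamma_{i+j})_{0\le i,j\le d},\qquad\widehat\gamma_i=\int y^i\,\widehat\mu(dy).$$

By (A1), $\widehat\gamma_i-\gamma_i=O_P(T^{-1/2})$. From (6),

$$(\widehat P-\Phi)\star\widehat\mu=(\widehat g-g)-\Phi\star(\widehat\mu-u).\tag{13}$$

The right-hand side is $O_P(T^{-1/2})$. So, up to errors $o_P(T^{-1/2})$, we may replace $\widehat\mu$ by $u$ on the left, and $\widehat G$ by its limit. Since $u$ is even, both limiting operators preserve parity. Taking odd parts in (13) gives

$$\Gamma\sqrt T(\widehat{\mathbf f}_T-\mathbf f)=-\frac\sigma{\sqrt T}\int_0^T\Psi^{-1}z(X_t)\,dW_t-\Gamma\big((\sqrt T(\widehat\gamma_{2l}-\gamma_{2l}))_{0\le l<k}\big)\,\mathbf f+o_P(1).$$

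For $l<k$ and $y\ge x\ge1$, we have $|y^{2l}-\gamma_{2l}|\le Cg(y)/x$. Also $\int_x^\infty gu=\sigma^2u(x)/2$. So the odd function $\chi_l$ is bounded and tends to $0$ at infinity.

A primitive $G_l$ of $\chi_l$ satisfies $\mathcal AG_l=-(x^{2l}-\gamma_{2l})$. By Itô's formula and stationarity,

$$\sqrt T(\widehat\gamma_{2l}-\gamma_{2l})=\frac\sigma{\sqrt T}\int_0^T\chi_l(X_t)\,dW_t+o_P(1).$$

Consequently,

$$\sqrt T(\widehat{\mathbf f}_T-\mathbf f)=-\frac\sigma{\sqrt T}\int_0^T(\alpha+\beta)(X_t)\,dW_t+o_P(1).$$

The limit law follows from (A1) and the central limit theorem for continuous martingales.

Finally, $\Sigma_{\rm GL}-\Sigma=\int(\alpha-\beta)(\alpha-\beta)'u$. For $v\ne0$, the function $v'\alpha$ is a nonzero odd polynomial, whereas $v'\beta$ is bounded. Hence $v'(\Sigma_{\rm GL}-\Sigma)v>0$. □

**Proof of Theorem 2: upper bound.** For $a,r>0$, set

$$x_j=\tau^j(j!)^{-1/\rho},\qquad y_j=T^{-1/2}(2/a)^j,\qquad q(a,r)=\tau^\rho(2/a)^{1-\rho}/r .$$

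Both halves of the proof rest on the identities

$$j!\,r^{-j}\,x_j^\rho\,y_j^{1-\rho}=T^{-(1-\rho)/2}\,q(a,r)^j,\qquad\psi_T=T^{-(1-\rho)/2}\,q(a_T,\omega_*)^{\rho K}.\tag{14}$$

If $\rho=1$ and $\tau=\omega_*$, then $\psi_T=1$ and the upper bound is trivial. Otherwise, fix $0<r<\omega_*$, with $r>\tau$ if $\rho=1$. Take $\eta,a,b$ as in Lemma 2, and put $q=q(a,r)$. Then $\sum_jA_jr^{-j}<\infty$, $b=o(K)$, and $q<1$ for large $T$. All bounds below are uniform over $\mathcal F(\rho,\tau)$.

*Step 1: deconvolution.* By Proposition 1(ii) and compactness, $|M_u|$ is uniformly bounded below on a disc of radius $r'\in(r,\omega_*)$. Cauchy's estimates give $[1/M_u]_r\le C_r$.

Let $\Delta=[M_{\widehat\mu}-M_u]_r$. By (A1) and (7),

$$(\mathbb E\Delta^2)^{1/2}\le\sqrt{\frac2{\lambda T}}\ \sum_i\frac{r^i\gamma_{2i}^{1/2}}{i!}\le\frac C{\sqrt T}.$$

Outside an event of probability $C/T$, we have $\Delta\le1/(2C_r)$. A Neumann series then gives $[1/M_{\widehat\mu}]_r\le2C_r$. Identity (13) holds for every $\Phi$ in the class, so by (10),

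$$|\widehat\Phi_T-\Phi|_r\le|\widehat P-\Phi|_r\le2C_r\big(|\widehat g-g|_r+\Delta\,|\Phi|_r\big).\tag{15}$$

*Step 2: an oracle inequality.* Work on the event of Lemma 2, and set

$$w=\max_{j\le N}\ j!\,r^{-j}\min\big(|\theta_j|,\ \varepsilon_T/\|\pi_j\|_T\big).$$

By (4) and Lemma 1(i), (iii), we have $|\theta_j|\,|\pi_j|_r\le Be^{(r+\tau)b}A_jr^{-j}$ for all $j$. In particular, Lemma 1(iv) applies.

If $\widehat n<j\le N$, then (5) and (11) give $|\theta_j|\le\frac32\varepsilon_T/\|\pi_j\|_T$. Hence $|\theta_j|\,|\pi_j|_r\le\frac32e^{rb}w$.

If $0\le j\le\widehat n$, we use instead that $|\theta_{\widehat n}|\ge\frac12\varepsilon_T/\|\pi_{\widehat n}\|_T$. By Lemma 1(i), (ii),

$$|\widehat\theta_j-\theta_j|\,|\pi_j|_r\le e^{2rb}\ \widehat n!\ r^{-\widehat n}\,\frac{\varepsilon_T}{2\|\pi_{\widehat n}\|_T}\le e^{2rb}w .$$

Summing over $j$, we obtain

$$|\widehat g-g|_r\le e^{o(K)}\Big(w+\sum_{j>N}A_jr^{-j}\Big).\tag{16}$$

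The last sum is $O(1/T)$ if $\rho<1$. It is $O(q^N)$, hence $O(q^K)$, if $\rho=1$.

*Step 3: the size of $w$.* By (4) and Lemmas 1(iii) and 2,

$$w\le e^{o(K)}\max_{j}\ j!\,r^{-j}\min(x_j,y_j).$$

For $j\ge\rho K$, use $\min(x_j,y_j)\le x_j^\rho y_j^{1-\rho}$ and (14). The corresponding terms are at most $T^{-(1-\rho)/2}q^{\rho K}$.

For $j<\rho K$, use $j!\le K^j$, $2K=(\log T)/\ell$ and $(\log T)^K=\sqrt T$. For large $T$,

$$j!\,r^{-j}y_j\le T^{-1/2}\Big(\frac{2K}{ra}\Big)^{\rho K}=T^{-(1-\rho)/2}(ra\ell)^{-\rho K}\le T^{-(1-\rho)/2}q^{\rho K}.$$

*Conclusion.* Since $q^{\rho K}=T^{o(1)}$, the term $\mathbb E\Delta$ and the probabilities of the exceptional events are negligible compared with $T^{-(1-\rho)/2}q^{\rho K}$. By (10), (15), (16) and (14),

$$\overline{\mathcal R}_T\le e^{o(K)}\,T^{-(1-\rho)/2}q^{\rho K}=e^{o(K)}\,\psi_T\,\big((1-\eta)^{\rho-1}\omega_*/r\big)^{\rho K}.$$

The estimator depends on neither $\eta$ nor $r$. Letting $\eta\downarrow0$ and $r\uparrow\omega_*$ gives $\limsup_TK^{-1}\log(\overline{\mathcal R}_T/\psi_T)\le0$. □

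The lower bounds require two more lemmas.

**Lemma 3.** *Let $\mathcal F$ be stable under truncation. Let $\Phi_0$ and $\Phi_1=\Phi_0+h$ belong to $\mathcal F\cap\mathcal F(1,s)$, and put $u_0=u_{\Phi_0}$. There is $c_0=c_0(\lambda,L,s,\sigma)>0$ such that, for $T\ge1$,*

$$T\|h\star u_0\|_{u_0}^2\le c_0\quad\Longrightarrow\quad\underline{\mathcal R}_T(\mathcal F)\ge\tfrac14\big(1\wedge|h'(0)|\big).$$

*Proof.* By Proposition 2 and (A5), every estimator has at least this risk at $\Phi_0$ or at $\Phi_1$. The Taylor polynomials of $\Phi_i$ lie in $\mathcal F\cap\mathcal F(1,s)$ and have the same coefficient $f_1$ as $\Phi_i$. For fixed $T$, their laws converge to $\mathbb P^T_{\Phi_i}$ in total variation, by Proposition 2, dominated convergence and Pinsker's inequality. The loss is bounded, so the lower bound passes to the supremum over polynomials. □

**Lemma 4.** *Let $\Phi_0$ be nonlinear and satisfy [H1]. Put $u_0=u_{\Phi_0}$ and $\omega=\omega(\Phi_0)$. There exist $J,n_0,C$ with the following property. Let $p$ be an odd monic polynomial of degree $n\ge n_0$ whose zeros all lie in $[-n^{1/4},n^{1/4}]$. Then there is a real odd polynomial $H$ of degree at most $n$ such that*

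$$H'(0)\ge\tfrac12\,n!\,\omega^{1-n},\qquad|H^{(j)}(0)|\le C\,n!\,\omega^{j-n}\ \ (j\le n),\qquad|H\star u_0|\le C\sum_{i=0}^J|p^{(i)}|\ \text{ on }\mathbb R .$$

*Proof.* Write $M=M_{u_0}$, and fix a zero $z_1$ of $M$ with $|z_1|=\omega$. Let $Q_0(z)=\prod(1-z^2/\xi^2)$, where the product runs over the pairs $\pm\xi$ of zeros of modulus $\omega$, counted with multiplicity. The even entire function $M/Q_0$ has no zero in some closed disc of radius $r'>\omega$. Define the polynomial

$$Q(z)=(M/Q_0)(z_1)\ \frac{Q_0(z)}{1-z^2/z_1^2},\qquad J=\deg Q .$$

Then $Q/M-(1-z^2/z_1^2)^{-1}$ is holomorphic near that disc. So the Taylor coefficients $d_i$ of $Q/M$ vanish for odd $i$, and satisfy $d_i=z_1^{-i}+O((r')^{-i})$ for even $i$.

Set $\widetilde H=\sum_id_i\,p^{(i)}$. This is an odd polynomial with complex coefficients, and $\widetilde H\star u_0=M(D)\widetilde H=Q(D)p$. For odd $j$,

$$\widetilde H^{(j)}(0)=\sum_{0\le s\le(n-j)/2}d_{n-j-2s}\ p^{(n-2s)}(0).\tag{17}$$

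Write $p(x)=x\prod_i(x^2-t_i^2)$, with $t_i^2\le\sqrt n$. Since $n!/(n-2s)!\ge(n!)^{2s/n}\ge(n/e)^{2s}$,

$$|p^{(n-2s)}(0)|\le(n-2s)!\ \frac{n^s}{s!}\ n^{s/2}\le n!\ \frac{(e^2/\sqrt n)^s}{s!}.$$

The terms with $s\ge1$ in (17) therefore contribute at most $C\,n!\,\omega^{j-n}\big(\exp(e^2\omega^2/\sqrt n)-1\big)$. The term $s=0$ equals $n!\,d_{n-j}$. Hence $|\widetilde H^{(j)}(0)|\le C\,n!\,\omega^{j-n}$, and $|\widetilde H'(0)|=n!\,\omega^{1-n}(1+o(1))$ uniformly in $p$.

Choose $\vartheta$ such that $e^{\mathrm i\vartheta}\widetilde H'(0)>0$, and let $H$ be the coefficientwise real part of $e^{\mathrm i\vartheta}\widetilde H$. □

**Proof of Theorem 2: lower bound.** Fix $\eta>0$.

*Step 1: the base point.* Choose $\Phi_*\in\mathcal F(\rho,\tau)$ with $\omega(\Phi_*)<\omega_*+\eta$. Let $\Phi_c$ be the centre of the class: $\Phi_c'(0)=(\lambda+L)/2$, and $\Phi_c^{(n)}(0)=A_n/2$ for odd $n\ge3$. Put $\Phi_0=(1-t)\Phi_*+t\Phi_c$, with $t>0$ small. By Proposition 1(ii) and Hurwitz's theorem,

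$$\omega_*\le\omega:=\omega(\Phi_0)<\omega_*+\eta .$$

Let $\eta_0=t(L-\lambda)/(2L)$. Then $\Phi_0^{(n)}(0)\ge\eta_0A_n$ for odd $n$. Moreover, for real odd $h$,

$$|h^{(n)}(0)|\le\eta_0A_n\ \text{ for all }n\quad\Longrightarrow\quad\Phi_0+h\in\mathcal F(\rho,\tau).\tag{18}$$

Set $a=(1+\eta)a_T$, and let $u_0\propto e^{-U_0}$ be the invariant density of $\Phi_0$. By (4), for every odd $j$ and large $T$,

$$U_0(a)\ge\frac c{j+1}\Big(\frac{v^j}{j!}\Big)^{1/\rho},\qquad v=(\tau a)^\rho=(1+\eta)^\rho\rho\,\ell .$$

Choose $j\in(v-2,v]$. Stirling's formula gives $\log U_0(a)\ge v/\rho-O(\log v)$, so $U_0(a)\ge\log T$ for large $T$. By convexity of $U_0$ and (7),

$$u_0(\pm sa)\le CT^{-s},\qquad s\ge1.\tag{19}$$

*Step 2: the degree.* Define $x_j,y_j$ with this value of $a$. Let $n$ be the smallest odd integer such that $x_n\le y_n$. We have

$$x_j/y_j=\sqrt T\,(\tau a/2)^j\,(j!)^{-1/\rho},$$

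and $\tau a/2\ge1$ for large $T$.

If $j\le\rho K/2$, then $(j!)^{1/\rho}\le K^{K/2}\le T^{1/4}$, so $x_j>y_j$. If $j$ is the first odd integer above $\rho K(1+\ell^{-1/2})$, then for large $T$,

$$\log(x_j/y_j)\le K\ell-\frac j\rho\big(\ell-O(\log\ell)\big)<0 .$$

Using also $x_{n-2}>y_{n-2}$, we get

$$\rho K/2<n\le\rho K(1+\ell^{-1/2})+2,\qquad n^{-2/\rho}\,y_n\le x_n\le y_n .\tag{20}$$

*Step 3: the perturbation.* For large $T$, we have $a\le n^{1/4}$. Apply Lemma 4 to the monic polynomial $p(x)=2(a/2)^n\,\mathsf T_n(x/a)$.

On $[-a,a]$, (A3) gives $|p^{(i)}|\le2n^{2i}(a/2)^n$. For $|x|=sa$ with $s\ge1$,

$$|p^{(i)}(x)|\le n^i(2sa)^n=n^i(a/2)^n(4s)^n .$$

Since $n=o(\log T)$, we have $(4s)^{2n}\le T^{s/2}$ for all $s\ge1$ when $T$ is large. With (19), it follows that

$$\|H\star u_0\|_{u_0}\le Cn^{2J}(a/2)^n .$$

Set $h=c_1n^{-2J}x_nH$, where $c_1>0$ is a small constant. By (20),

$$\sqrt T\,\|h\star u_0\|_{u_0}\le Cc_1\,x_n/y_n\le Cc_1 .$$

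For large $n$, we have $A_n\omega^{-n}=\min_{j\le n}A_j\omega^{-j}$. Indeed, this sequence eventually decreases to $0$ if $\rho<1$. It is nonincreasing if $\rho=1$, because then $\tau\le\omega$. Since $n!\,x_n=\tau A_n/L$, Lemma 4 gives

$$|h^{(j)}(0)|\le Cc_1A_n\,\omega^{j-n}\le Cc_1A_j,\qquad j\le n .$$

For $c_1$ small enough, both (18) and Lemma 3 apply.

*Conclusion.* Let $q=q(a,\omega)$. For large $T$, we have $q\le1$ and $|\log q|=O(\log\ell)$. By Lemma 4, (20) and (14),

$$h'(0)\ge e^{-o(K)}\,n!\,\omega^{-n}x_n^\rho\,y_n^{1-\rho}=e^{-o(K)}\,T^{-(1-\rho)/2}q^n\ge e^{-o(K)}\,T^{-(1-\rho)/2}q^{\rho K}.$$

Therefore

$$\underline{\mathcal R}_T\ge e^{-o(K)}\,\psi_T\,\big((1+\eta)^{\rho-1}\omega_*/(\omega_*+\eta)\big)^{\rho K}.$$

Letting $\eta\downarrow0$ gives $\liminf_TK^{-1}\log(\underline{\mathcal R}_T/\psi_T)\ge0$. As $\underline{\mathcal R}_T\le\overline{\mathcal R}_T$, Theorem 2 is proved. □

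**Proof of Proposition 3.** Shrinking the class if necessary, assume that $\bar A_n\le\bar A_1=:L$ for all $n$. Then $\mathcal F\subset\mathcal F(1,1)$. Let $\Phi_0$ be the centre of $\mathcal F$, and $\omega=\omega(\Phi_0)$.

Fix an odd $n\ge n_0$, and apply Lemma 4 to $p(x)=x^n$. By (7), $\|H\star u_0\|_{u_0}\le(Cn)^{n/2}$, with $C$ independent of $n$. Put $h=\sqrt{c_0/T}\,(Cn)^{-n/2}H$. For large $T$, $\Phi_0+h$ belongs to $\mathcal F$. Lemma 3 gives

$$\liminf_{T\to\infty}\sqrt T\,\underline{\mathcal R}_T(\mathcal F)\ge\tfrac18\sqrt{c_0}\ n!\ \omega^{1-n}(Cn)^{-n/2}.$$

The right-hand side tends to infinity with $n$. □

**Proof of Theorem 3.** Let $\Phi_0$ satisfy [H1], and let $z_1$ be a zero of $M_{u_0}$. For real $x$, set $h_1(x)=\mathrm{Re}\,(\sinh(z_1x)/z_1)$. Since $u_0$ is even, $\sinh(z_1\cdot)\star u_0=M_{u_0}(z_1)\sinh(z_1\cdot)$. Hence

$$h_1\star u_0=0,\qquad h_1'(0)=1,\qquad|h_1^{(n)}(0)|\le|z_1|^{n-1}.$$

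It is enough to find $\Phi_0$, $z_1$ and $t,s>0$ such that $\Phi_0$ and $\Phi_0+th_1$ both lie in $\mathcal F(\rho,\tau)\cap\mathcal F(1,s)$. Indeed, the same pair $(u_0,g_0)$ then solves (3) for both interactions, so the two processes coincide. Lemma 3 gives $\underline{\mathcal R}_T\ge(1\wedge t)/4$ for all $T\ge1$.

*Case $\rho=1$, $\tau>\tau_c$.* Here $\omega_*<\tau$. The construction in Step 1 of the lower bound provides $\Phi_0$ satisfying (18) and $\omega(\Phi_0)<\tau$. Take $|z_1|=\omega(\Phi_0)$, $t=\eta_0L$ and $s=\tau$.

*Case $\rho>1$.* Let $\Phi_*(x)=(\lambda+L)x/2+A_3x^3/12$. Fix $s>\omega(\Phi_*)$ such that $Ls^2\ge A_3$. Since $A_n/s^n\to\infty$, the following holds for all small $t>0$. Every odd entire $\Phi$ with

$$0\le\Phi^{(n)}(0)-\Phi_*^{(n)}(0)\le2ts^{n-1}\qquad(n\text{ odd})$$

lies in $\mathcal F(\rho,\tau)\cap\mathcal F(1,s)$. Take $\Phi_0(x)=\Phi_*(x)+t\sinh(sx)/s$. For small $t$, Proposition 1(ii) and Hurwitz's theorem provide a zero $z_1$ of $M_{u_0}$ with $|z_1|<s$. Then both $\Phi_0$ and $\Phi_0+th_1$ satisfy the displayed bounds. □

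## 7. APPENDIX

We state the classical results used above. In (A1) and (A2), the functions $g,g_0,g_1$ are smooth, grow at most exponentially, and have derivative at least $\lambda$. The densities $u,u_0,u_1$ are the invariant densities of the corresponding diffusions $dX=-g(X)\,dt+\sigma\,dW$.

**(A1) Variance bound.** By the Bakry–Émery criterion (Bakry *et al.* (2014), Section 4.8), the generator has spectral gap at least $\lambda$. Hence, in stationary regime and for $\phi\in\mathbb L^2(u)$,

$$\mathrm{Var}\Big(\frac1T\int_0^T\phi(X_t)\,dt\Big)\le\frac2{\lambda T}\,\|\phi\|_u^2 .$$

**(A2) Entropy of path laws.** The logarithmic Sobolev inequality (Bakry *et al.* (2014), Section 5.7) gives $\mathrm{KL}(u_0|u_1)\le\|g_1-g_0\|_{u_0}^2/(\lambda\sigma^2)$. By Girsanov's formula (see *e.g.* Kutoyants (2004), Chapter 1), the divergence between the two stationary path laws on $[0,T]$ equals

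$$\mathrm{KL}(u_0|u_1)+\frac T{2\sigma^2}\,\|g_1-g_0\|_{u_0}^2 .$$

**(A3) Inequalities of Markov and Chebyshev** (Rivlin (1990)). A polynomial $p$ of degree $n$ satisfies $\max_{[-a,a]}|p'|\le(n^2/a)\max_{[-a,a]}|p|$. If $p$ is monic, then $\max_{[-a,a]}|p|\ge(a/2)^n$.

**(A4) Method of mixtures** (de la Peña *et al.* (2004), Abbasi-Yadkori *et al.* (2011)). Let $Y$ be the terminal value of a continuous vector local martingale started at $0$, with bracket $V$. Integrating the bound $\mathbb E\exp(v'Y-v'Vv/2)\le1$ against a standard Gaussian vector $v$ gives

$$\mathbb E\Big[\det(\mathrm{Id}+V)^{-1/2}\exp\big(\tfrac12Y'(\mathrm{Id}+V)^{-1}Y\big)\Big]\le1 .$$

Thus $Y'(\mathrm{Id}+V)^{-1}Y\le2\log T+\log\det(\mathrm{Id}+V)$ with probability at least $1-1/T$.

**(A5) Two-point bound** (Tsybakov (2009), Chapter 2). Suppose that two laws have Kullback–Leibler divergence at most $1/2$, and that their parameters are at distance $\delta$ for some metric. Then every estimator has expected error at least $\delta/4$, for this metric, under one of the two laws.
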